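# Last-iterate Convergence without Equilibrium: Games with Gain-seeking Reference Effects Under Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When consumers react more to discounts than to surcharges, logit price competition with reference effects has no stationary Nash equilibrium. We ask whether prices learned by online projected gradient ascent (OPGA) settle nevertheless. In a duopoly they always do under vanishing step-sizes, although a simulation in the literature suggests otherwise. With more firms, we identify an explicit index $\Gamma$ of the market. If $\Gamma<1$, prices converge from every initial condition, apart from a null set of markets with four or more firms. The threshold is sharp. For every $\epsilon>0$, there is an open set of markets with $\Gamma<1+\epsilon$ in which every price oscillates forever, from an open set of initial conditions and however small the step-sizes are.

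## 1. Introduction

Consumers judge a price against a reference price formed from past prices, so a firm that learns its price also moves its own demand curve. Guo et al. (2025) study this feedback in an oligopoly with logit demand. Their solution concept is the stationary Nash equilibrium (SNE): a price vector that is an equilibrium of the one-period game when it is also the reference price. They show that OPGA converges to the unique SNE for loss-neutral consumers, and that a variant reaches an approximate SNE for loss-averse consumers.

For gain-seeking consumers, they prove that no SNE exists and examine OPGA only by simulation (their Appendix K). Two runs settle at non-equilibrium prices, and a third is reported to oscillate without limit. This raises a basic question: *when there is no equilibrium to learn, what decides whether learning stops?* Our contributions are as follows.

1. *Convergence.* OPGA converges in every duopoly, and in almost every oligopoly with $\Gamma<1$ (Theorem 1).
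2. *Sharpness.* Permanent oscillations occur with $\Gamma$ arbitrarily close to one. They survive perturbations of the market, the initial condition, and the step-sizes (Theorem 2).
3. *Analysis.* With no equilibrium to measure distance from, we use a Lyapunov function of the velocities. It is the smaller of the total upward and total downward price movement.

## 2. Related Literature

**Gain-seeking reference effects.** Cyclic pricing by forward-looking sellers who face gain-seeking consumers is studied by Kopalle et al. (1996), Popescu and Wu (2007), and Hu et al. (2016). These cycles come from optimization under known demand, and do not determine what gradient learners do.

**Learning in price competition.** Golrezaei et al. (2020) prove convergence to an SNE under linear demand. Guo et al. (2023, 2025) do so under logit demand, and we use their model and algorithm. Bichler et al. (2026) prove last-iterate convergence in another class of pricing games, and Anufriev et al. (2013) obtain cycles when firms switch between learning rules. We know of no earlier convergence or non-convergence theorem for OPGA with gain-seeking consumers.

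**Continuous-time methods.** Taking limits of interpolated iterates is a standard technique (Benaïm et al. 2005). The usual differential inclusion cannot answer our question, because the convex hull of the one-sided derivatives contains zero on an open set of prices. We therefore keep track of the side of the kink in the limit. We also borrow a classical idea from cooperative systems: once all coordinates move in one direction, they continue to do so (Hirsch 1985).

## 3. Problem Formulation

### 3.1. Demand and Learning Dynamics

Each firm $i\in N=\{1,\dots,n\}$ has a price $p_i$ and a reference price $r_i$ in $\mathcal P=[\underline p,\overline p]$, where $\underline p>0$. Its revenue is $p_id_i(p,r)$, with
$$d_i(p,r)=\frac{e^{u_i}}{1+\sum_je^{u_j}},\qquad u_i=a_i-b_ip_i+c_i^+\max\{r_i-p_i,0\}-c_i^-\max\{p_i-r_i,0\}.$$
A *market* is a list $(a_i,b_i,c_i^+,c_i^-)_{i\in N}$ with $b_i>0$ and $c_i^+>c_i^->0$.

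The *mode* $\sigma_i^t$ of firm $i$ in period $t$ is $\uparrow$ if $p_i^t>r_i^t$ and $\downarrow$ if $p_i^t<r_i^t$. At a tie, either mode may be chosen. We identify $\uparrow$ with $+1$ and $\downarrow$ with $-1$, and put $k_i^\uparrow=b_i+c_i^-$ and $k_i^\downarrow=b_i+c_i^+$. OPGA follows the corresponding one-sided derivative of the log-revenue:
$$p_i^{t+1}=\mathrm{Proj}_{\mathcal P}(p_i^t+\eta^tD_i^t),\qquad D_i^t=\frac1{p_i^t}-k_i^{\sigma_i^t}\big(1-d_i(p^t,r^t)\big),\qquad r^{t+1}=\alpha r^t+(1-\alpha)p^t.$$
Here $\alpha\in[0,1)$, and throughout $\eta^t>0$ and $\sum_t\eta^t=\infty$. Firm $i$ *reverses* at period $t$ if $\sigma_i^{t+1}\ne\sigma_i^t$.

### 3.2. Rest Points

Write $w_i=e^{a_i-b_ip_i}$, $d_0=1/(1+\sum_jw_j)$, and $d_i=d_i(p,p)=d_0w_i$. For a mode vector $\sigma$, define
$$g_i^\sigma(p)=1/p_i-k_i^{\sigma_i}(1-d_i).$$
The field $g^\sigma$ has exactly one zero $p^\sigma$ in $(0,\infty)^n$, namely the SNE of the associated loss-neutral market (Guo et al. 2025, Proposition 2). We call $p^\sigma$ a *rest point*.

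Let $p^H$ and $p^L$ be the rest points with all modes $\uparrow$ and all modes $\downarrow$. Every rest point lies in the box $\mathcal B=[p^L,p^H]$ (Lemma 1). We assume throughout that $\mathcal B$ lies in the interior of $\mathcal P^n$. The index of the market is
$$\Gamma=\max_{i\in N}\ \max_{p\in\mathcal B}\ \frac{b_i(b_i+c_i^+)\,p_i^2\,(1-2d_i)}{1+b_ip_i}.$$

We call a market *resonant* if $n\ge4$ and, at some rest point $p^\sigma$, two firms with opposite modes have the same value of $p_i^{-2}+k_i^{\sigma_i}b_id_i$. For fixed sensitivities, the resonant vectors $(a_i)$ form a Lebesgue null set. Indeed, at $p^\sigma$ we have $1/p_i=k_i^{\sigma_i}(1-d_i)$. Resonance is thus a nontrivial polynomial equation in the shares, and $a_i=\log(d_i/d_0)+b_ip_i$ is a smooth function of the shares.

## 4. Convergence Results

**Theorem 1 (Global Convergence).** *Suppose that $n\le2$, or that $\Gamma<1$ and the market is not resonant. If $\eta^t\to0$, then from every initial condition there are only finitely many reversals, and $p^t$ and $r^t$ converge to a common rest point.*

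The simulation reported to oscillate indefinitely in Guo et al. (2025, Figure EC.1) is a duopoly with $\eta^t=1/\sqrt{t+1}$. Under our standing assumptions, that oscillation must be a transient or an effect of finite precision. Rest points lie on the kink, where a rounding error can flip a mode.

The limit is never an equilibrium. At $p^\sigma$, each firm has one vanishing one-sided derivative and gains by moving to the other side. Prices therefore stabilize while every firm's dynamic regret grows linearly.

The condition $\Gamma<1$ takes a simple form in a fragmented market. As all shares tend to zero, $\Gamma$ tends to $\max_i\gamma_i$, where
$$\gamma_i=\frac{b_ik_i^\downarrow}{k_i^\uparrow(k_i^\uparrow+b_i)},\qquad\text{and}\qquad\gamma_i<1\iff b_i(c_i^+-c_i^-)<(b_i+c_i^-)^2.\tag{1}$$
This inequality holds whenever $c_i^+<5c_i^-$. The next theorem shows that the constant in "$\Gamma<1$" cannot be increased.

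**Theorem 2 (Permanent Oscillations).** *For every $\epsilon\in(0,1)$, there is a market with $\Gamma<1+\epsilon$ and the following property. For every $\alpha$ and $\mathcal P$, there are $\bar\eta>0$ and a nonempty open set of initial conditions from which, for all step-sizes with $\sup_t\eta^t\le\bar\eta$,*
$$\limsup_{t\to\infty}p_i^t-\liminf_{t\to\infty}p_i^t\ \ge\ (1-\epsilon)(p_i^H-p_i^L)>0,\qquad\forall i\in N.$$
*The same holds in all sufficiently close markets, including non-resonant ones.*

One mechanism underlies both theorems. A firm reverses only when the aggregate movement of the market is against it, so reversals always reinforce the dominant direction. Oscillation can continue only if the weaker direction does not die out. When $\Gamma<1$, it dies out exponentially fast.

When $\gamma_i>1$, however, a small firm that starts cutting its price briefly gains customers at an increasing rate. We build a market that exploits this short acceleration and wastes almost none of it.

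## 5. Conclusion

The absence of an equilibrium does not by itself keep gradient learners moving. Outside resonant markets, permanent oscillation requires at least three firms and $\Gamma\ge1$, and the second bound is optimal. Our construction uses many firms, and we do not know the smallest number that suffices. We also leave open the resonant markets and the question of which rest point is selected.

Appendices A and B prove the two theorems, using four lemmas proved in Appendix C. There, $x^t=p^t-r^t$, the letters $c,C$ denote positive constants that may change between lines, and a missing mode superscript refers to the current mode.

## Appendix A. Proof of Theorem 1

A *fluid path* consists of a continuous price path $p(\tau)$ and a right-continuous mode path $\sigma(\tau)$ with locally finitely many switches, such that:

- **(F1)** between switches, $\dot p=v:=g^\sigma(p)$;
- **(F2)** $\sigma_iv_i\ge0$ for all $i$;
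- **(F3)** if $\sigma_i$ switches at time $\tau$, then $v_i(\tau-)=0$.

Let $z_i=-\dot w_i=b_iw_iv_i$ and $Z=\sum_iz_i$. Between switches we have $\dot d_i=d_i(d_0Z-b_iv_i)$, so
$$\dot v_i=-(p_i^{-2}+k_ib_id_i)\,v_i+k_id_id_0Z,\tag{A.1}$$
$$\dot z_i=-\lambda_iz_i+k_ib_id_i^2Z,\qquad\lambda_i=p_i^{-2}+k_ib_id_i+b_iv_i=\frac{1+b_ip_i}{p_i^2}-b_ik_i(1-2d_i).\tag{A.2}$$
Define the total upward and downward movements and their minimum by
$$Z^\uparrow=\sum_{\sigma_i=\uparrow}|z_i|,\qquad Z^\downarrow=\sum_{\sigma_i=\downarrow}|z_i|,\qquad L=\min\{Z^\uparrow,Z^\downarrow\}.$$
By (F2), $Z=Z^\uparrow-Z^\downarrow$.

*Proof of Theorem 1.* By Lemma 1, it suffices to rule out infinitely many reversals. Suppose there are infinitely many, and shift the trajectory so that later and later reversals occur at time $0$. Lemmas 1 and 2 give a limiting fluid path on $\mathbb R$, with values in $\mathcal B$ and a switch at $0$.

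**Part 1: $L(0)=0$.** By Lemma 3, all switches at a given time $\tau$ have the same direction. Suppose they are downward, and let $i$ be a switching firm. Then $v_i\ge0$ before $\tau$ and $v_i(\tau-)=0$, so Eq. (A.1) gives $Z(\tau-)\le0$. By (F3), the switch leaves $Z^\uparrow$ unchanged and strictly increases $Z^\downarrow$. Thus $L$ does not jump. Upward switches are symmetric, so $L$ is locally Lipschitz.

Suppose $\Gamma<1$. In mode $\uparrow$, the first formula for $\lambda_i$ gives $\lambda_i\ge\overline p^{-2}$. In mode $\downarrow$, the second gives $\lambda_i\ge(1-\Gamma)\overline p^{-2}$. Summing Eq. (A.2) over each mode yields
$$Z\le0\ \Rightarrow\ \dot Z^\uparrow\le-cZ^\uparrow,\qquad\qquad Z\ge0\ \Rightarrow\ \dot Z^\downarrow\le-cZ^\downarrow.$$
Hence $\dot L\le-cL$ almost everywhere. Since $L$ is nonnegative and bounded on all of $\mathbb R$, it vanishes identically.

Suppose instead $n\le2$, and that firm $i$ switches downward at $0$. Since $z_i(0-)=0$, the other firm, if there is one, has $z_j(0-)=Z(0-)\le0$. Thus $Z^\uparrow(0-)=0$ and again $L(0)=0$. An upward switch is symmetric.

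**Part 2: All firms herd.** Say the switch at $0$ is downward, the other case being symmetric. Then $Z^\downarrow(0)>0=Z^\uparrow(0)$. A firm $j$ still in mode $\uparrow$ would have $v_j(0)=0$ and $\dot v_j(0+)<0$ by Eq. (A.1), contradicting (F2). So all modes agree on an interval after $0$.

The trajectory therefore contains arbitrarily late stretches of a fixed positive duration on which all modes agree. Shift it so that the first reversal after each stretch occurs at time $0$. A fluid limit of these shifts has a switch immediately preceded by equal modes, which contradicts Lemma 3(i). ∎

## Appendix B. Proof of Theorem 2

The market consists of two fast firms, which act as a clock, and many slow firms with tiny shares. The clock makes the slow firms reverse on schedule, and their combined movement makes the clock tick.

### B.1. Pulses and Signals

A *type* is a triple $0<b<k^\uparrow<k^\downarrow$, with index $\gamma$ as in Eq. (1). A firm of zero share that has just entered mode $\sigma$ follows
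$$\dot y^\sigma=1/y^\sigma-k^\sigma,\qquad y^\sigma(0)=1/k^{-\sigma}.$$
Since $\ddot y=-\dot y/y^2$ and $y^\sigma\to1/k^\sigma$ exponentially, $e^{(k^\sigma)^2\tau}\sigma\dot y^\sigma(\tau)$ tends to a constant $\chi^\sigma>0$, locally uniformly in the type. The *pulse* of the type is $h^\sigma(\tau)=be^{-by^\sigma}\dot y^\sigma$ for $\tau>0$, and zero for $\tau\le0$.

Given $\ell\ge1$, define *dates* $T_j$, $j\in\mathbb Z$, by $T_0=0$ and the 6-periodic gaps $\Theta_j=T_{j+1}-T_j$, where
$$(\Theta_0,\dots,\Theta_5)=(1,\,2,\,7\ell,\,2,\,1,\,8\ell),\qquad T:=T_6.$$
A *group* consists of a type, a weight $\omega>0$, an even index $j^\downarrow$, and an odd index $j^\uparrow$. Its *signal* is the $T$-periodic function
$$\omega\sum_{m\in\mathbb Z}\big[h^\downarrow(\tau-T_{j^\downarrow}-mT)+h^\uparrow(\tau-T_{j^\uparrow}-mT)\big].$$
By Lemma 4, we can fix $\ell$ and five groups, each with $\gamma<1+\epsilon$, whose total signal $\Phi$ satisfies
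$$\Phi(T_j)>0\ \text{ for odd }j,\qquad\Phi(T_j)<0\ \text{ for even }j.\tag{B.1}$$

### B.2. The Market and Its Schedules

Multiplying a firm's sensitivities by $\sqrt{\nu_i}$ and dividing its price by $\sqrt{\nu_i}$ preserves $w_i$ and $\Gamma$. In the original units, (F1) becomes $\dot p_i=\nu_ig_i$. We may thus give each firm a *speed* $\nu_i$, and we use these units until Section B.4.

Let $\Lambda$ be large, and put $A_i=e^{a_i}$, $E=\Lambda^3e^{-\Lambda}$, and $\vartheta=(3\ell+1)/(6\ell+1)>1/2$. The two fast firms have speed $\Lambda$, $b=k^\uparrow/2$, and the following parameters. Both have $\gamma<1$.

| | $(k^\downarrow)^2$ | $(k^\uparrow)^2$ | $A_i$ |
|---|---|---|---|
| Firm 1 | $1$ | $1/2$ | $\Lambda^{-2}$ |
| Firm 2 | $(1-\vartheta)/(7\ell)$ | $(1-\vartheta)/(8\ell)$ | $\Lambda^2e^{-\vartheta\Lambda}$ |

Each group supplies $(J^\uparrow+J^\downarrow)/6$ slow firms with speed $1$ and $A_i=\omega E$. Here $J^\sigma\asymp\Lambda$ and $J^\sigma\equiv j^{-\sigma}-j^\sigma\pmod 6$. These firms have the group's type, with $k^\uparrow$ and $k^\downarrow$ adjusted by $O(1/\Lambda)$.

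All shares are at most $\Lambda^{-2}$, so $p_i^H$ and $p_i^L$ are within $O(\Lambda^{-2})$ of $1/k_i^\uparrow$ and $1/k_i^\downarrow$. Hence $\Gamma<1+\epsilon$ for large $\Lambda$.

A *schedule* assigns each switch a time in a prescribed *window*. It uses a tolerance $\delta>0$ and 6-periodic constants $\beta_j$.

- Firm 1 switches at times $s_j$, downward for even $j$ and upward for odd $j$. Here $s_0=-1/2$ and $s_{j+1}\in s_j+\Theta_j+[\beta_j-\delta,\beta_j+\delta]/\Lambda$.
- Firm 2 switches within $[s_j,s_j+\Lambda^{-2}]$, downward for $j\equiv2$ and upward for $j\equiv5\pmod6$.
- The $m$-th firm of a group switches within $[s_j,s_j+\Lambda^{-1/2}]$. It turns down when $j\equiv j^\downarrow+6m\pmod{J^\uparrow+J^\downarrow}$, and up $J^\downarrow$ indices later.

*Phase* $j$ is the interval $[s_j,s_{j+1}]$. It is *long* if $j\equiv2,5\pmod 6$ and *short* otherwise. A *run* is the interval between two consecutive switches of one firm. Let $J$ be the largest $J^\sigma$.

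A *scheduled path* solves (F1) with the modes imposed by a schedule, starting at time $0$ in the invariant box $\mathcal B_{\rho_0}$ of Lemma 1. We fix $\rho_0$ so small that these prices are bounded away from zero uniformly in $\Lambda$. A scheduled path need not satisfy (F2) or (F3).

The constants $\beta_j$, the integers $J^\sigma$, and the adjustments are chosen below, in that order. The estimates leading to these choices hold for any values of the stated orders, so there is no circularity.

### B.3. Timing Estimates

We show that, for $\delta$ small and then $\Lambda$ large, every run that starts at an index $j>2J$ on a scheduled path has the following property.

> **(T)** We have $\sigma_ig_i>0$ from the start of the run until the window for ending it opens. If the run lasts until that window closes, then $\sigma_ig_i<0$ at that time.

All estimates are uniform over scheduled paths. Consider a run of firm $i$ that starts at time $s$ and is preceded by a complete run. After index $2J$, all current runs are of this kind.

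We have $\dot p_i=\nu_i(1/p_i-k_i+O(\Lambda^{-2}))$. The function $1/p-k_i$ is uniformly decreasing, and every run has length $\asymp\Lambda/\nu_i$. So the preceding run ended within $O(\Lambda^{-2})$ of $y_i(0)$, and $p_i(\tau)=y_i(\nu_i(\tau-s))+O(\Lambda^{-2})$.

With $Z_{-i}=Z-z_i$, Eq. (A.1) now reads $\dot g_i=-\nu_i(y_i^{-2}+O(\Lambda^{-2}))g_i+k_id_id_0Z_{-i}$. Variation of constants gives
$$g_i(\tau)=(1+o(1))\,\dot y_i(\nu_i(\tau-s))+A_i\int_s^\tau K_i(\tau,u)\,e^{-\nu_ik_i^2(\tau-u)}Z_{-i}(u)\,du,\tag{B.2}$$
where $K_i\asymp1$, and $K_i\to k_ie^{-b_i/k_i}$ when $\nu_i(u-s)\to\infty$. We call the two terms the *free part* and the *response*. The free part has the sign $\sigma_i$. It follows that
$$z_i(\tau)=(1+o(1))\,\nu_iA_ih_i(\nu_i(\tau-s))+O\Big(A_i^2\sup_{[s,\tau]}|Z_{-i}|\Big).$$
Since $z_l=O(\nu_lA_l)$ for all $l$ and $\vartheta>1/2$, the additive errors of all firms other than firm 1 sum to $o(E)$. This has three consequences.

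**(a)** The slow firms contribute $O(E)$ to $Z$. At a time $s_j+\Theta_j+o(1)$ in phase $j$, they contribute $E(\Phi(T_{j+1})+o(1))$. This follows by dominated convergence, since pulses decay exponentially.

**(b)** If firm 2's run began at index $j$ and $\tau=s_j+\Theta_j+\beta/\Lambda$, then $\sigma_2z_2=E(\phi e^{-k_2^2\beta}+o(1))$, because $k_2^2\Theta_j=1-\vartheta$. Here $\phi\asymp1$, and $\phi\to b_2e^{-b_2/k_2}\chi_2$ when $\Lambda(\tau-s_j)\to\infty$. In particular, $z_2$ is $O(E)$ in short phases and $o(E)$ in their second halves.

**(c)** In phase $j$ and for $i\ne1$,
$$Z_{-i}(\tau)=(1+o(1))\,\Lambda^{-1}h_1(\Lambda(\tau-s_j))+O(e^{-\Lambda/2}).$$
In a short phase, the last term is $O(E)$.

**Firm 1.** In phase $j$, write $\tau=s_j+\Theta_j+\beta/\Lambda$. By (a) and (b), $\sigma_1Z_{-1}\ge-CE$, so the response lowers $\sigma_1g_1$ by at most $O(e^{-\Lambda})$. For $\tau\le s_j+1/2$, the free part has size at least $ce^{-\Lambda/2}$, and hence $\sigma_1g_1>0$.

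Now let $\tau\ge s_j+1/2$. For bounded $\beta$, (a) and Eq. (B.1) show that the slow firms contribute $-(C_j'+o(1))e^{-\Lambda}$ to $\sigma_1g_1$, where $C'_j=k_1^{-1}e^{-b_1/k_1}|\Phi(T_{j+1})|$. The main positive term depends on the phase.

- In a short phase, put $\kappa_j=k_1^2=1/\Theta_j$. The free part has size $\asymp e^{-\Lambda-\kappa_j\beta}$. For bounded $\beta$, firm 2 contributes $o(e^{-\Lambda})$.
- In a long phase, put $\kappa_j=k_2^2<k_1^2$. The two fast firms have the same mode, so by (b) firm 2 contributes a positive term $\asymp e^{-\Lambda-\kappa_j\beta}$. For bounded $\beta$, the free part is $o(e^{-\Lambda})$.

In both cases $e^\Lambda\sigma_1g_1\ge ce^{-\kappa_j\beta}-C$, which is positive when $\beta$ is sufficiently negative. For bounded $\beta$, dominated convergence in Eq. (B.2) gives
$$e^\Lambda\sigma_1g_1=C_je^{-\kappa_j\beta}-C_j'+o(1),$$
where $C_j>0$ depends only on the fast types. Choosing $\beta_j=\kappa_j^{-1}\log(C_j/C_j')$ proves (T) for firm 1.

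**Firm 2.** A run covers one long phase and then two short ones, and firm 1 has the same mode as firm 2 in the third. At age $\xi=\tau-s$, the free part has size $\asymp e^{-\vartheta\Lambda-k_2^2\Lambda(\xi-\xi^*)}$, where $\xi^*=\vartheta/k_2^2$. In the two modes, respectively,
$$\xi^*=7\ell+\tfrac73\in(7\ell+2,\,7\ell+3)\qquad\text{and}\qquad\xi^*=8\ell+\tfrac83\in(8\ell+1,\,8\ell+3).$$
So $\xi^*$ lies strictly inside the third phase.

By Eq. (B.2), the response accumulated during the first two phases is therefore always an exponentially small fraction of the free part. In the third phase, (c) gives $\sigma_2Z_{-2}\ge-CE$. This lowers $\sigma_2g_2$ by only $O(A_2E)$, whereas the free part has size at least $ce^{-(\vartheta+k_2^2)\Lambda}$ and $k_2^2<1$. Hence $\sigma_2g_2>0$ until the window opens.

When it opens, the age exceeds $\xi^*+1/4$ and firm 1's pulse has decayed for a whole phase. Thus $|g_2|\le A_2e^{-c\Lambda}$ by Eq. (B.2) and (c). During the window, (c) gives $\sigma_2Z_{-2}\le-c/\Lambda$, which contributes at most $-cA_2\Lambda^{-3}$ to $\sigma_2g_2$ by the closing time. This proves (T) for firm 2.

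**Slow firms.** Consider a run in mode $\sigma$ from index $j_0$ to index $j^*=j_0+J^\sigma$. By (c), the integral of $Z_{-i}$ over phase $m$ is $(-1)^{m+1}\Lambda^{-2}(H+o(1))$, where $H=e^{-b_1/k_1^\downarrow}-e^{-b_1/k_1^\uparrow}$. All but a fraction $o(1)$ of it accumulates within time $\Lambda^{-1/2}$ of $s_m$. In particular, the response is always $O(E\Lambda^{-2})$. Define
$$\psi=\omega Hke^{-b/k},\qquad\Sigma_j=\sum_{m\le j}(-1)^{j^*-m}e^{k^2(T_m-T_{j^*})},\qquad\Sigma^*=\tfrac12(\Sigma_{j^*-2}+\Sigma_{j^*}).$$
The terms of the series alternate in sign and increase in size, so
$$0<\max_{j<j^*}\Sigma_j=\Sigma_{j^*-2}<\Sigma^*<\Sigma_{j^*}.\tag{B.3}$$

Compute $\chi$, $\psi$, and $\Sigma^*$ from the unadjusted type. We choose $J^\sigma$ and the adjusted $k=k^\sigma$ so that
$$\chi\exp\Big(-k^2\sum_{j_0\le j<j^*}(\Theta_j+\beta_j/\Lambda)\Big)=E\Lambda^{-2}\psi\Sigma^*.\tag{B.4}$$
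This asks that $k^2$ times the sum equal a given number $\Lambda-\log\Lambda+O(1)$. Some $J^\sigma\asymp\Lambda$ in the required residue class achieves this up to $O(1)$, and changing $k^\sigma$ by $O(1/\Lambda)$ makes it exact. The two modes are adjusted independently.

A run contains $O(\Lambda)$ phases, so the tolerances change its length by $O(\delta)+o(1)$. By Eq. (B.4), the free part dominates the response in phase $j$ whenever $j^*-j$ exceeds a large constant. In the remaining phases, Eq. (B.2) gives
$$\sigma g_i(\tau)=E\Lambda^{-2}\psi\,e^{-k^2(\tau-s_j+T_j-T_{j^*})}\big[e^{O(\delta)}\Sigma^*-\Sigma+o(1)\big].$$
Here $\Sigma$ lies between $\Sigma_{j-1}$ and $\Sigma_j$, and $\Sigma=\Sigma_j$ once $\tau\ge s_j+\Lambda^{-1/2}$. For small $\delta$, Eq. (B.3) makes the bracket positive for $j<j^*$ and negative at $s_{j^*}+\Lambda^{-1/2}$. This proves (T) for the slow firms.

### B.4. A Trapping Set for OPGA

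Fix $\delta$ and $\Lambda$ as above and return to actual prices. Given $\mathcal P$, choose $\rho\le\rho_0$ with $\mathcal B_\rho$ in the interior of $\mathcal P^n$. Let $W>4J$ be a common multiple of all the numbers $J^\uparrow+J^\downarrow$. Every schedule has the same mode vector $\sigma^*$ at the times $0$, $s_W+\frac12$, and $s_{2W}+\frac12$.

Let $\mathcal K$ be the set of points $p(s_W+\frac12)$ over all scheduled paths starting in $\mathcal B_\rho$. It is compact and lies in the interior of $\mathcal B_\rho$. By (T), $\sigma_i^*g_i^{\sigma^*}>0$ on $\mathcal K$ for all $i$. For a fixed schedule the flow is a diffeomorphism, so interior points of $\mathcal B_\rho$ are mapped to interior points of $\mathcal K$.

Take a fluid path starting from $(q,\sigma^*)$ with $q\in\mathcal K$, and append it to a scheduled path ending at $q$. As long as the combined path obeys the windows, (T) applies to it. Then (F3) forbids a switch before its window opens, and (F2) forces the switch before its window closes. By induction over the switches, the fluid path is itself scheduled.

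Since $q$ is interior to $\mathcal B_\rho$, the fluid path reaches the interior of $\mathcal K$ after $W$ more phases, with modes $\sigma^*$ and at a non-switching time. On the way, every firm completes a run in each mode. If $\Lambda$ was chosen large, each price thus comes within $\epsilon(p_i^H-p_i^L)/4$ of both $p_i^H$ and $p_i^L$.

We now transfer this to OPGA in nearby markets. Let $M$ bound $\|D^t\|/(1-\alpha)$ in all such markets. By Eq. (C.1) below, the inequality $\|x^t\|\le M\bar\eta$ is preserved. For small $\bar\eta$, the box $\mathcal B_\rho$ is then invariant too, since the fields point strictly inward. So the projection is inactive.

Call a period *good* if $p^t\in\mathcal K$, $\sigma^t=\sigma^*$, and $\|x^t\|\le M\bar\eta$. We claim that, for small $\bar\eta$ and sufficiently close markets, every good period is followed by another, and that in between each price comes within $\epsilon(p_i^H-p_i^L)/2$ of both $p_i^H$ and $p_i^L$.

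Otherwise, there are counterexamples with $\bar\eta\to0$ and markets converging to ours. By Lemma 2, a subsequence converges to a fluid path starting in $\mathcal K$ with modes $\sigma^*$. That path returns to the interior of $\mathcal K$ as described above, so its late approximants are not counterexamples.

Finally, the initial conditions with $p^0\in\operatorname{int}\mathcal K$, $\|x^0\|<M\bar\eta$, and $\sigma_i^*x_i^0>0$ for all $i$ form a nonempty open set on which period $0$ is good. This proves Theorem 2. ∎

## Appendix C. Supporting Lemmas

The update rules give
$$x^{t+1}=\alpha x^t+p^{t+1}-p^t,\qquad r^{t+1}-r^t=(1-\alpha)x^t,\qquad D^t=g^{\sigma^t}(p^t)+O(\|x^t\|).\tag{C.1}$$
In particular, $r_i$ moves in the direction $\sigma_i$. We put $\Delta=\min_{i,\,p\in\mathcal P^n}(g_i^\uparrow-g_i^\downarrow)>0$.

### C.1. Lemma 1

**Lemma 1 (Attracting Box).** *All rest points lie in $\mathcal B$. For small $\rho>0$, every $g^\sigma$ points strictly inward on every face of $\mathcal B_\rho=\prod_i[p_i^L-\rho/b_i,\,p_i^H+\rho/b_i]$. If $\eta^t\to0$, then $x^t\to0$ and $\operatorname{dist}(p^t,\mathcal B)\to0$, so the projection is eventually inactive. If moreover $\sigma^t=\sigma$ for all large $t$, then $p^t\to p^\sigma$.*

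*Proof.* Suppose firm $i$ attains $m=\max_jb_j(p_j-q_j)>0$. Then $w_j(p)\ge e^{-m}w_j(q)$ for all $j$, with equality for $j=i$. Hence $d_i(p)\le d_i(q)$, and
$$g_i^\sigma(p)<g_i^\sigma(q)\quad\text{for every }\sigma.\tag{C.2}$$
Since $g^\downarrow\le g^\sigma\le g^\uparrow$, the first two claims follow by taking $q=p^H$ or $p=p^L$.

Now let $\eta^t\to0$. Eq. (C.1) gives $x^t\to0$. Suppose $D^t\le g^\sigma(p^t)+o(1)$ for some fixed $\sigma$, and put $m^t=\max_jb_j(p_j^t-p_j^\sigma)$. Fix $\zeta>0$. By Eq. (C.2) and compactness, there is $\zeta'>0$ such that, for large $t$, we have $D_i^t\le-\zeta'$ whenever $m^t\ge\zeta$ and $b_i(p_i^t-p_i^\sigma)\ge m^t-\zeta'$.

For large $t$, therefore, $m^t\ge\zeta$ implies $m^{t+1}\le m^t-c\eta^t$, while $m^t<\zeta$ implies $m^{t+1}<2\zeta$. As $\sum\eta^t=\infty$ and $\zeta$ is arbitrary, $\limsup p^t\le p^\sigma$ coordinatewise. The lower bound is symmetric. Apply these bounds with $p^H$ and $p^L$, or with the eventual mode vector. ∎

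### C.2. Lemma 2

We place period $t$ at time $\sum_{s<t}\eta^s$ and interpolate prices linearly.

**Lemma 2 (Fluid Limits).** *Consider a sequence of time-shifted trajectories whose markets converge to a given market. Let $I=\mathbb R$, or let $I=[0,\infty)$ with the initial values $\sigma_ig_i^\sigma$ bounded below by a positive constant. Suppose that on compact subsets of $I$, the projection is eventually inactive and $\eta^t,x^t\to0$ uniformly. Then a subsequence converges locally uniformly to a fluid path on $I$, and each firm's reversal times converge one-to-one to its switching times.*

*Proof.* If firm $i$ reverses at $t$, then $\sigma_i^tx_i^t\ge0\ge\sigma_i^tx_i^{t+1}$. By Eq. (C.1),
$$\sigma_i^tD_i^t\le0,\qquad\text{and hence}\qquad\sigma_i^{t+1}g_i^{\sigma^{t+1}}(p^{t+1})\ge\Delta-o(1).\tag{C.3}$$
Before the firm can reverse again, $\sigma_ig_i^\sigma$ must fall to $o(1)$. Prices move at bounded speed, so its reversals are separated by a fixed positive time. For the same reason, they stay away from $0$ when $I=[0,\infty)$.

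By the Arzelà–Ascoli theorem, along a subsequence the prices and the reversal times converge, and the limit satisfies (F1). Since $r_i$ moves in the direction $\sigma_i$ and $x^t\to0$, it satisfies (F2). Finally, (F2) and Eq. (C.3) give (F3). ∎

### C.3. Lemma 3

**Lemma 3 (Herding).** *Suppose the market is not resonant, $\eta^t\to0$, and a trajectory has infinitely many reversals. Take any fluid limit of its shifts to later and later times. At each switching time, (i) the preceding modes are not all equal, and (ii) all switches have the same direction.*

*Proof.* All velocities may vanish at a switching time, so we first normalize them. Write $g^t=g^{\sigma^t}(p^t)$ and fix $\zeta\in(0,1)$. Just after a late reversal, Eq. (C.3) gives $\|x^t\|\le\zeta\|g^t\|$ with $g^t\neq0$. If this holds at a late period without a reversal, then
$$\|g^{t+1}\|\ge(1-C\eta^t)\|g^t\|,\qquad\|x^{t+1}\|\le(\alpha\zeta+C\eta^t)\|g^t\|\le\zeta\|g^{t+1}\|.$$
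Thus $g^t\ne0$ eventually, and $x^t=o(\|g^t\|)$.

Let the switching time be $0$, and let $\sigma$ be the mode vector on $[-2\delta,0)$ for a small $\delta>0$. In the $m$-th shift, let $t_m$ be the earliest of the reversals whose times tend to $0$. Along a subsequence, the same firm $i$ reverses at every $t_m$. We assume it turns down, since the other case only reverses the inequalities.

Put $M_m=\|g^{t_m}\|$. Just before $t_m$ there are no reversals, so $g^{t+1}-g^t=\eta^t\big(\nabla g^\sigma(p^t)g^t+o(\|g^t\|)\big)$. By Gronwall's inequality and compactness, a subsequence of $g^t/M_m$ converges uniformly on $[-\delta,0]$ to a solution of
$$\dot{\hat v}_l=-(p_l^{-2}+k_lb_ld_l)\hat v_l+k_ld_ld_0\hat Z,\qquad\hat Z=\sum_lb_lw_l\hat v_l,\qquad\|\hat v(0)\|=1.\tag{C.4}$$
Since $x^t/M_m\to0$, the paths $(r^t-p^{t_m})/M_m$ converge to a primitive of $\hat v$. They are monotone in each coordinate, so $\sigma_l\hat v_l\ge0$ for all $l$. Eq. (C.3) then gives $\hat v_i(0)=0$.

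**Part (i).** If all modes were $\uparrow$, then $\hat Z(0)>0$. Eq. (C.4) would make $\hat v_i$ negative just before $0$, a contradiction.

**Part (ii).** Suppose some firm turns up at time $0$. Along a subsequence, let $j$ be the first to do so, at period $t'_m\ge t_m$. We claim that $\hat v_j(0)=0$. If $v(0-)\ne0$, then $\hat v$ is a multiple of $v$, and the claim is (F3).

If $v(0-)=0$, put $\theta_m=\sum_{t_m<t<t_m'}\eta^t$, and let $R_m$ denote terms that are $o(M_m)+o(\theta_m)$. Both $x^{t_m}$ and the step at $t_m$ are $o(M_m)$. For $t_m<t<t'_m$, we have $g^\sigma(p^t)=o(1)$ and no firm has yet turned up. Hence
$$D_l^t\le o(1)\ \ \forall l,\qquad D_j^t=o(1),\qquad D_i^t\le-\Delta+o(1).$$
By Eq. (C.1), every price increase from $t_m$ to $t_m'$ and every gap $x_l^{t'_m}$ is at most $R_m$. For firm $j$, these bounds hold in absolute value. The price of firm $i$ falls by at least $\Delta\theta_m-R_m$.

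Utility decreases in both the price and the gap. Compare period $t_m'$ with the point $(p^{t_m},p^{t_m})$. The utility of $j$ has changed by at most $R_m$, no utility has fallen by more than $R_m$, and that of $i$ has risen by at least $b_i\Delta\theta_m-R_m$. With Eq. (C.3), this gives
$$0\le D_j^{t'_m}\le g_j^{t_m}-c\theta_m+R_m\le g_j^{t_m}+o(M_m).$$
So $\hat v_j(0)\ge0$, and the claim follows because $\sigma_j=\downarrow$.

The function $\hat Z$ is real analytic on a neighborhood of $[-\delta,0]$. If it were not identically zero, it would have a strict constant sign just before $0$. By Eq. (C.4), $\hat v_i$ and $\hat v_j$ would then have the same strict sign there, although their modes are opposite. Therefore $\hat Z\equiv0$ and $\hat v_i\equiv\hat v_j\equiv0$. Two cases remain.

*Case 1: $v(0-)=0$.* Then $p\equiv p^\sigma$ on $[-\delta,0]$, and each $\hat v_l$ is an exponential with decay rate $p_l^{-2}+k_lb_ld_l$. Since $\hat v\neq0$ and $\hat Z\equiv0$, two firms other than $i$ and $j$ must have opposite modes and equal rates. This is a resonance.

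*Case 2: $v(0-)\ne0$.* Then $Z\equiv0$, so $d_0$ is constant. Each price solves the scalar equation
$$\dot p_l=1/p_l-k_l+k_ld_0e^{a_l-b_lp_l},$$
whose right side is decreasing in $p_l$. Continue these solutions backward in time. By analyticity, $\sum_lz_l=0$ for as long as they all exist.

A solution with $\dot p_l\le0$ exists for all earlier times, with $z_l$ bounded. A solution with $\dot p_l>0$ reaches $0$ in finite backward time, with $z_l\to+\infty$, which is incompatible with $\sum_lz_l=0$. So all $\dot p_l\le0$, and $Z=0$ forces $v=0$, a contradiction. ∎

### C.4. Lemma 4

**Lemma 4 (Alternating Signal).** *For every $\epsilon>0$, there are $\ell\ge1$ and five groups, each with $\gamma<1+\epsilon$, whose total signal satisfies Eq. (B.1).*

*Proof.* In this proof $j$ ranges over $\{1,3,5\}$. Put $B_j=T_{j+1}-T_{j-1}$, so that $B_1=3$ and $\sum_jB_j=T$. We first find two groups whose total signal $\Phi^*$ satisfies
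$$\Phi^*(T_j)>\Phi^*(T_{j+1})\ \ \forall j,\qquad\sum_jB_j\Phi^*(T_{j+1})<0.\tag{C.5}$$

**The first group.** Take a type with $1<\gamma<1+\epsilon$. The logarithmic derivative of $|h^\downarrow|$ at $0+$ is $bk^\downarrow-k^\uparrow(k^\uparrow+b)>0$. Multiplying the type by a small constant preserves $\gamma$ and slows the pulse. We may therefore assume
$$0<G:=h^\downarrow(1)-h^\downarrow(3)<|h^\downarrow(3)|.$$
This is the only place where $\gamma>1$ is needed. Set $\omega=1$ and $(j^\downarrow,j^\uparrow)=(0,5)$. Up to errors $O(e^{-c\ell})$, the signal equals $h^\downarrow(1)$ at $T_1$, $h^\downarrow(3)$ at $T_2$, and zero at $T_3,\dots,T_6$.

**The second group.** Take $(j^\downarrow,j^\uparrow)=(0,1)$, $k^\uparrow=T^{-1/2}$, and $b=k^\uparrow/2$, and let $k^\downarrow$ decrease to $k^\uparrow$. Then $\gamma\to1/3$. The pulses, divided by $be^{-1/2}(k^\downarrow-k^\uparrow)$, tend to $\pm e^{-\tau/T}$ with an exponential majorant. With a suitable weight, the signal thus tends to $\frac G2\Psi$, where
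$$\Psi(T_1)=\frac{e^{-1}-e^{-1/T}}{1-e^{-1}}\ge-1,\qquad\Psi(\tau)=\frac{e^{1/T}-1}{1-e^{-1}}\,e^{-\tau/T}\le\frac2T\quad\text{on }(T_1,T].$$

For the sum of the two signals, the drop from $T_1$ to $T_2$ is at least $G/2-o(1)$ as $\ell\to\infty$. The other two drops are at least $cT^{-2}-O(e^{-c\ell})$. The weighted sum in Eq. (C.5) is at most $-3G+G+o(1)$. So Eq. (C.5) holds for large $\ell$ and $k^\downarrow$ close to $k^\uparrow$.

**The last three groups.** These shift each drop so that it straddles zero. By Eq. (C.5), we can choose numbers $m_j$ with
$$-\Phi^*(T_j)<m_j<-\Phi^*(T_{j+1}),\qquad\sum_jB_jm_j>0.$$
For large $\Omega$, we have $\Omega>\max_jm_j$ and $\zeta:=\sum_jB_jm_j/(3\Omega-\sum_jm_j)\in(0,1)$. Put $S_j=B_j+\zeta$. Then
$$\sum_j(\Omega-m_j)S_j=\Omega T.\tag{C.6}$$

For each $j$ and a large $R$, take $j^\downarrow=j-1$, $j^\uparrow=1$, and the type
$$k^\uparrow=(S_jR)^{-1/2},\qquad k^\downarrow=Rk^\uparrow,\qquad b=k^\uparrow/R.$$
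It has $\gamma<1$. In terms of $Y=k^\uparrow y\in[1/R,1]$, its pulses divided by $bk^\downarrow$ are $S_je^{-Y/R}\dot Y$. In both modes $|\dot Y|$ is decreasing. Let $R\to\infty$.

- In mode $\downarrow$, we have $S_j\dot Y=1/(RY)-1$ and $Y(0)=1$. So $S_j\dot Y\to-1$ on $(0,S_j)$ and $Y(S_j)\to0$. By the integral test, $\sum_{m\ge0}\dot Y(\tau+mT)\to0$ for $\tau>S_j$.
- In mode $\uparrow$, we have $\frac d{d\tau}Y^2\le2/(S_jR)$ and $Y(0)=1/R$. So $Y(\tau)$ and $\dot Y(\tau)$ tend to zero for each $\tau>0$. Since $Y(\infty)=1$, the integral test gives $\sum_{m\ge0}\dot Y(\tau+mT)\to1/T$.

All gaps between dates exceed $\zeta$. The normalized signal therefore tends to $S_j/T-1$ at $T_j$ and $T_{j+1}$, and to $S_j/T$ at the other four dates of a period.

Give this group the weight $(\Omega-m_j)/(bk^\downarrow)$. By Eq. (C.6), the three signals together tend to $m_j$ at $T_j$ and $T_{j+1}$. Adding them to $\Phi^*$ gives Eq. (B.1) for large $R$. ∎
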